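\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teor}{Theorem}[section]
\newtheorem{lem}[teor]{Lemma}
\newtheorem{prop}[teor]{Proposition}
\newtheorem{cor}[teor]{Corollary}
\theoremstyle{definition}
\newtheorem{examp}[teor]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\aaa}{\boldsymbol{a}}

\begin{document}
\title{Binary PIR Codes with Large Demands, the Griesmer Bound, and Influences of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary linear codes with unequal error protection attain the Griesmer bound once all protection levels are large. We ask whether the same holds for Unequal-Data-Demand (UDD) PIR codes. It does if consecutive demands are far apart, but it rarely does if the demands are equal: we prove that a binary linear $t$-PIR code of dimension $k$ attaining the Griesmer bound exists if and only if $t\equiv -3,-2,-1,0,1$ or $2\pmod{2^{k-1}}$. The size of the failure is governed by the Kahn--Kalai--Linial theorem on influences. For $k\to\infty$, we determine the excess length of linear codes up to a factor $2+o(1)$ whenever $t/2^{k-1}$ is at distance at least $2^{-o(k)}$ from the integers, and in that range we prove a lower bound of the same order for nonlinear encoders. The largest excess of binary linear UDD codes, over all demand vectors, has order $2^k(\log k)/k$.
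\end{abstract}

\section{Introduction}
In a $t$-PIR code, each of $k$ data symbols can be read from $t$ pairwise disjoint sets of code symbols \cite{FVY15}. Hollmann, Pu\v{s}kin and Riet \cite{HPR24} let the $j$-th symbol have its own demand $t_j$, and called the result an Unequal-Data-Demand (UDD) PIR code. They derived a Griesmer bound for linear UDD codes from an Integer Linear Program (ILP). The same ILP describes the shortest linear Unequal-Error-Protection (UEP) code exactly. For UDD codes it is only a relaxation.

This suggests a question: \emph{how much longer than the best UEP code must a UDD code be when the demands are large?} For error-correcting codes of fixed dimension, the Griesmer bound is attained for all large distances \cite{BM73}, and the same is true for binary UEP codes. So we are asking whether there is such a theorem for UDD codes, and if not, by how much it fails. We consider binary codes only. (Over $\F_q$ with $q\geq3$ and $k\geq3$, the bound is off by a term linear in $t$. Indeed, some data symbol is stored in at most $n/k$ positions, so the length satisfies $n+n/k\geq 2t$, and $n\geq 3t/2$.)

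The following is known. Fazeli, Vardy and Yaakobi \cite{FVY15} showed that a binary linear $t$-PIR code has length at least $(2-2^{1-k})t$, and that this is attained if $2^{k-1}$ divides $t$. Pu\v{s}kin \cite{Pus22} showed that the Griesmer bound for binary UDD codes is tight for $k\leq3$, but not always for $k=4$. The closest work is by Kurz and Yaakobi \cite{KY21}. They found the shortest binary linear $t$-PIR codes for $k=4,5$ and all $t$. For general $k\geq4$, they showed that the bound is attained for $t=2^{k-1}-2$ and missed by at least one for $t=2^{k-2}$. The opposite regime, with $t$ fixed and $k$ large, is treated in \cite{RV16}.

We obtain two main results. The first decides, for all $k$ and $t$, whether a binary linear $t$-PIR code can attain the Griesmer bound. This happens precisely for $t\equiv-3,\ldots,2\pmod{2^{k-1}}$. The second measures the excess over the bound, as $k\to\infty$, when $t$ is not too close to a multiple of $2^{k-1}$. For instance, for \emph{every} $t\equiv2^{k-2}\pmod{2^{k-1}}$, the excess of the shortest linear code lies between
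\[
\Bigl(\frac1{12}-o(1)\Bigr)\frac{2^k\ln k}{k}\qquad\text{and}\qquad\Bigl(\frac16+o(1)\Bigr)\frac{2^k\ln k}{k}.
\]
No demand vector has an excess of larger order.

The reason is as follows. The ILP only sees the weights of the codewords, whereas a good UDD code also needs column multiplicities that rarely change along the edges of the $k$-cube. An integer function whose mean is not an integer has to change somewhere, and the theorem of Kahn, Kalai and Linial \cite{KKL88} says how often it must do so in the worst direction. Our codes are built from a variant of the tribes function of Ben-Or and Linial \cite{BL90}. The idea of viewing recovery sets of size two as edges of the cube comes from the work of Goldreich, Karloff, Schulman and Trevisan \cite{GKST06} on locally decodable codes. To our knowledge, influences have not been used for PIR codes before.

The paper is organized as follows. Section~\ref{Sdef} recalls UDD codes and the ILP, and Section~\ref{Ssimplex} treats the cases that simplex codes settle. The classification is proved in Section~\ref{Ssix}. Sections~\ref{Slow} and~\ref{Sup} contain the lower and upper bounds on the excess, which are combined in Section~\ref{Sgap}. In Section~\ref{Sres} we answer the first open problem of \cite{HPR24} in the negative. We end with open problems and conclusions.

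We write $[n]=\{1,\ldots,n\}$, and $e_1,\ldots,e_k$ for the unit vectors of $\F_2^k$. The distance from a real number $y$ to the nearest integer is $\|y\|$. Throughout, $M=2^{k-1}$. Asymptotic notation refers to $k\to\infty$, where $t$ may depend on $k$.

\section{UDD PIR codes and the ILP bound}\label{Sdef}
Let $T=(t_1,\ldots,t_k)$ be a vector of integers with $t_1\geq\cdots\geq t_k\geq0$. Given an encoder $\epsilon:\F_2^k\to\F_2^n$, a set $I\subseteq[n]$ is a \emph{recovery set} for the $j$-th symbol if the restriction of $\epsilon(\aaa)$ to $I$ determines $a_j$. The encoder is a \emph{$T$-PIR code} if the $j$-th symbol has $t_j$ disjoint recovery sets for every $j$. (We do not ask for injectivity if $t_k=0$.) Let $N^*(T)$ be the least length of a $T$-PIR code, and $N(T)$ the least length of a linear one.

We describe a linear encoder by the number $m(x)$ of columns of its generator matrix that equal $x\in\F_2^k$. A set of columns is a recovery set for the $j$-th symbol if and only if it has a subset with sum $e_j$ \cite[Theorem 1]{LS14}. The codeword belonging to $h\in\F_2^k$ has weight $w(h)=\sum_{\la h,x\ra=1}m(x)$.

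The ILP of \cite{HPR24} minimizes $\sum_xm(x)$ over nonnegative integers $m(x)$, subject to $w(h)\geq t_j$ whenever the first nonzero entry of $h$ is in position $j$. Its optimum $\mu(T)$ is the least length of a linear UEP code with separation vector at least $T$. Put
\[
\ell(T)=\sum_{j=1}^k\frac{t_j}{2^{j-1}},\qquad g(T)=\sum_{j=1}^k\Bigl\lceil\frac{t_j}{2^{j-1}}\Bigr\rceil .
\]
Then $\ell(T)\leq g(T)<\ell(T)+k$, and by \cite[Sections 7--9]{HPR24},
\[
g(T)\leq\mu(T)\leq N(T).
\]
For $T=(t,\ldots,t)$ we write $N(k,t)$, $g(k,t)$, and so on. Note that $\ell(k,t)=2t-t/M$. In every $t$-PIR code, linear or not, distinct codewords are at distance at least $t$ \cite[Theorem 6.1]{HPR24}.

Let $\Sigma_j$ be the set of nonzero vectors in the span of $e_1,\ldots,e_j$, that is, the simplex code on the first $j$ symbols. The next lemma is standard; see \cite{FVY15,KY21}.

\begin{lem}\label{Lbasic}
\begin{enumerate}
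\item[(i)] $N(T+T')\leq N(T)+N(T')$, and $\Sigma_j$ gives $2^{j-1}$ disjoint recovery sets for each of the first $j$ symbols.
\item[(ii)] If $t$ is odd, then $N(k,t+1)=N(k,t)+1$ and $g(k,t+1)=g(k,t)+1$.
\item[(iii)] If $m$ is a linear $t$-PIR code of length $n$ and dimension $k\geq2$, and $p\neq0$, then $N(k-1,t)\leq n-m(p)$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), juxtapose the matrices; in $\Sigma_j$, use $\{e_i\}$ and the pairs $\{x,x+e_i\}$. For (ii), append the sum of all columns. Then the columns outside $t$ disjoint sets with sum $e_j$ also have sum $e_j$. Conversely, deleting a column destroys at most one of a family of disjoint sets. The claim on $g$ is immediate. For (iii), reduce the columns modulo $p$ and delete the copies of $p$. If $p_i=1$, then the $e_j$ with $j\neq i$ form a basis of the quotient, and their recovery sets survive.
\end{proof}

The following count captures what the ILP misses. It is a form of \cite[inequality (15)]{KY21}.

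\begin{lem}\label{Lcount}
Let $m$ be a linear code of length $n$ with $m(0)=0$, in which the $j$-th symbol has $t$ disjoint recovery sets. Then
\[
\sum_{\{x,x+e_j\}\neq\{0,e_j\}}|m(x)-m(x+e_j)|\leq3\bigl(n+m(e_j)-2t\bigr).
\]
\end{lem}
\begin{proof}
Let $D$ be the left-hand side, and let $P$ be the sum of the numbers $\min\{m(x),m(x+e_j)\}$ over the same pairs. Then $n=m(e_j)+2P+D$. We may assume that the recovery sets have sum $e_j$. At most $m(e_j)$ of them have size one, and at most $P$ have size two. Hence $3t\leq n+2m(e_j)+P$. Now eliminate $P$.
\end{proof}

\begin{examp}
The eight vectors of odd weight in $\F_2^4$ generate an $[8,4,4]$ code, so they solve the ILP for $T=(4,4,4,4)$. For $t=4$, the two sides in Lemma~\ref{Lcount} are $7$ and $3$. So this matrix is not $4$-PIR.
\end{examp}

\section{Combinations of simplex codes}\label{Ssimplex}
The usual construction of Griesmer codes, by adding and removing simplex codes, gives the following.

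\begin{prop}\label{Psimplex}
\begin{enumerate}
\item[(i)] If $t_k\geq kM$, then $\mu(T)=g(T)$.
\item[(ii)] If $t_j-t_{j+1}\geq2^j$ for all $j<k$, then $N(T)=g(T)$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $u_j=\lceil t_j/2^{j-1}\rceil$, $u_{k+1}=0$ and $c_j=u_j-2u_{j+1}$, and let $m=\sum_jc_j1_{\Sigma_j}$. Then
\[
\sum_xm(x)=\sum_jc_j(2^j-1)=g(T),\qquad\sum_{j\geq i}c_j2^{j-1}=2^{i-1}u_i\geq t_i .
\]
In case (ii), all $c_j$ are nonnegative, so $m$ is a $T$-PIR code by Lemma~\ref{Lbasic}(i). In case (i), a vector whose last nonzero entry is in position $i$ has multiplicity $u_i-\sum_{j>i}u_j\geq t_i/M-k\geq0$. If the first nonzero entry of $h$ is in position $i$, then $w(h)=\sum_{j\geq i}c_j2^{j-1}\geq t_i$. So $m$ is feasible for the ILP.
\end{proof}

Thus large demands remove every obstacle for UEP codes, and widely spaced demands do the same for UDD codes. We now turn to equal demands.

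\section{The equal demands for which the Griesmer bound is attained}\label{Ssix}
\begin{teor}\label{Tsix}
Let $k,t\geq1$. Then $N(k,t)=g(k,t)$ if and only if $t$ is congruent to one of $-3,-2,-1,0,1,2$ modulo $2^{k-1}$.
\end{teor}
\begin{proof}
By Lemma~\ref{Lbasic}(ii), we may assume that $t$ is even. We have to show that the bound is attained exactly for $t\equiv0,\pm2\pmod M$.

\emph{Sufficiency.} Adding $\Sigma_k$ to a code increases $t$ by $M$, and it increases both the length and $g(k,t)$ by $2M-1$. So it is enough to treat $t=0$, $t=2$ and, for $k\geq4$, $t=M-2$. The first case is trivial, and the second is the parity-check code of length $k+1$. For the third we use the code of \cite[Corollary 8]{KY21}. Delete three vectors $x,y,x+y$ of even weight from $\Sigma_k$. For each $j$, this destroys three pairs and frees the triple $\{x+e_j,y+e_j,x+y+e_j\}$. The length is $2M-4=g(k,M-2)$.

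\emph{Necessity.} We use induction on $k$; for $k\leq3$ there is nothing to prove. Let $k\geq4$, and let $m$ be a $t$-PIR code of length $n=g(k,t)$, so that $m(0)=0$. Write $t=\lambda M-\delta$ with $0\leq\delta<M$. By Lemma~\ref{Lbasic}(iii),
\[
m(p)\leq g(k,t)-g(k-1,t)=\lambda\qquad(p\neq0).
\]
Since $n\geq\ell(k,t)>(2M-1)(\lambda-1)$, equality holds for some $p$, and so $N(k-1,t)=g(k-1,t)$. By induction, $t\equiv0,\pm2\pmod{M/2}$. It remains to exclude $\delta=M/2$ for $k\geq4$, and $\delta=M/2\pm2$ for $k\geq5$.

Put $A(0)=0$ and $A(x)=\lambda-m(x)\geq0$ for $x\neq0$. If $s$ is the number of ones in the binary expansion of $\delta$, then
\[
a:=\sum_xA(x)=\sum_{i\geq0}\lfloor\delta/2^i\rfloor=2\delta-s,\qquad n+\lambda-2t=s .
\]
Let $\widehat A(h)=\sum_xA(x)(-1)^{\la h,x\ra}$. For $h\neq0$ we have
\begin{equation}\label{Eweight}
w(h)=\lambda M-\tfrac12\bigl(a-\widehat A(h)\bigr)=t+\tfrac12\bigl(s+\widehat A(h)\bigr),
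\end{equation}
so $\widehat A(h)\geq-s$. Lemma~\ref{Lcount} gives, for every $j$,
\begin{equation}\label{Eedges}
\sum_{\{x,x+e_j\}\neq\{0,e_j\}}|A(x)-A(x+e_j)|\leq3\bigl(s-A(e_j)\bigr).
\end{equation}
Grouping the terms of $\widehat A(h)$ into the pairs $\{x,x+e_j\}$, we find that
\begin{equation}\label{Eupper}
\widehat A(h)\leq3s-4A(e_j)\qquad\text{if }h_j=1 .
\end{equation}

We now compute a second moment. Let $B$ be a function on $\F_2^d$ with $B(0)=0$ and total sum $a$, such that $-s\leq\widehat B(h)\leq c$ for all $h\neq0$. Then $\sum_{h\neq0}\widehat B(h)=-a$, and Parseval's identity gives
\begin{equation}\label{Emoment}
\begin{split}
0&\leq\sum_{h\neq0}\bigl(\widehat B(h)+s\bigr)\bigl(c-\widehat B(h)\bigr)\\
&=sc(2^d-1)-(c-s)a+a^2-2^d\sum_xB(x)^2 .
\end{split}
\end{equation}

First suppose that $A(e_j)\geq1$ for all $j$. By (\ref{Eupper}) we may take $B=A$ and $c=3s-4$. Since $\sum_xA(x)^2\geq a$, we obtain
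\begin{equation}\label{EI}
a(2M-a)\leq s(3s-4)(2M-1)-(2s-4)a .
\end{equation}
Otherwise $A(e_j)=0$ for some $j$. Define $B(x)=A(x)+A(x+e_j)$ on the quotient $\F_2^k/\{0,e_j\}$. Its Fourier coefficients are the $\widehat A(h)$ with $h_j=0$, so we may take $c=3s$. By (\ref{Eedges}), at most $3s$ values of $B$ are odd. Hence $\sum_xB(x)^2\geq2a-3s$, and
\begin{equation}\label{EII}
a(2M-a)\leq3s(s+1)M-3s^2-2sa .
\end{equation}
The table lists the common left-hand side and the two right-hand sides.
\[
\begin{array}{cc|cc|ccc}
\delta&k&s&a&a(2M-a)&(\ref{EI})&(\ref{EII})\\ \hline
M/2&\geq4&1&M-1&M^2-1&-1&4M-1\\
M/2+2&\geq5&2&M+2&M^2-4&8M-4&14M-20\\
M/2-2&5&2&10&220&124&236\\
M/2-2&6&3&25&975&895&975\\
M/2-2&7&4&56&4032&3840&3344
\end{array}
\]
For $\delta=M/2-2$ and $k\geq8$, we have $s=k-3$ and $a=M-k-1$. Then $a(2M-a)=M^2-(k+1)^2>(M-1)M$, while both right-hand sides are at most $2(k-3)(3k-13)M\leq(M-1)M$. So only (\ref{EII}) can hold, and only for $\delta=M/2-2$ with $k=5$ or $k=6$.

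If $k=6$, then equality holds in (\ref{EII}), so every term of the sum in (\ref{Emoment}) vanishes. Thus $\widehat B(h)\in\{-3,9\}$ for all $h\neq0$. But these numbers add up to $-25$, which is not a multiple of $3$.

If $k=5$, then the sum in (\ref{Emoment}) is at most $236-220=16$. By (\ref{Eweight}), its terms are $4y(4-y)$ with $y=w(h)-t\in\{0,\ldots,4\}$. So at most one term is nonzero. The $4$-dimensional space $h_j=0$ therefore has a $3$-dimensional subspace whose seven nonzero vectors all satisfy $w(h)\equiv t\equiv2\pmod4$. The sum of these seven weights is $2$ modulo $4$. However, every column contributes $0$ or $4$ to it. This contradiction completes the proof.
\end{proof}

\section{A lower bound from influences}\label{Slow}
For a function $m$ on $\F_2^k$, or on a disjoint union of copies of $\F_2^k$, let
\[
D_j(m)=\sum_{\{x,x+e_j\}}|m(x)-m(x+e_j)|,\qquad b_j(m)=2^{-k}D_j(m).
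\]
If $m$ is the indicator function of a subset of $\F_2^k$, then $2b_j(m)$ is the \emph{influence} of the $j$-th variable. We use the following form of the Kahn--Kalai--Linial theorem.

\begin{teor}[Falik and Samorodnitsky {\cite[Theorem 1.2]{FS07}}]\label{TFS}
Let $X\subseteq\F_2^k$ have density $p\in(0,1)$. Put $v=p(1-p)$ and $b_j=b_j(1_X)$. Then
\begin{equation}\label{EFS}
\sum_{j=1}^kb_j^2\geq v\exp\Bigl(-\frac1v\sum_{j=1}^kb_j\Bigr).
\end{equation}
\end{teor}

Put $\phi(y)=\|y\|(1-\|y\|)$. This function is $1$-Lipschitz. It is also subadditive, since it is a concave increasing function of $\|y\|$ that vanishes at $0$.

\begin{lem}\label{Linteger}
Let $m$ be a nonnegative integer function on a finite disjoint union of copies of $\F_2^k$. If $v=\phi(2^{-k}\sum_xm(x))$ is positive, then (\ref{EFS}) holds with $b_j=b_j(m)$.
\end{lem}
\begin{proof}
Let $X$ run through the level sets $\{m\geq1\},\{m\geq2\},\ldots$ in each of the copies, omitting those that are empty or a whole copy. Put $v_X=\phi(2^{-k}|X|)$. Then $b_j=\sum_Xb_j(1_X)$, and $V:=\sum_Xv_X\geq v$ by subadditivity. Theorem~\ref{TFS} and the log-sum inequality give
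\[
\sum_jb_j\geq\sum_Xv_X\ln\frac{v_X}{\sum_jb_j(1_X)^2}\geq V\ln\frac{V}{\sum_X\sum_jb_j(1_X)^2}\geq V\ln\frac V{\sum_jb_j^2}.
\]
This is (\ref{EFS}) with $V$ in place of $v$, and the right-hand side of (\ref{EFS}) increases with $v$.
\end{proof}

Now let $\epsilon=(f_1,\ldots,f_n)$ be a $t$-PIR code, possibly nonlinear, with $t\geq1$ and without constant coordinates. After complementing some coordinates, all $f_i$ lie in the vector space $\mathcal F$ of Boolean functions on $\F_2^k$ that vanish at $0$. We identify $x\in\F_2^k$ with the linear function $\aaa\mapsto\la x,\aaa\ra$. Then $\mathcal F$ is a disjoint union of cosets of $\F_2^k$. Put
\[
z=t/M,\qquad\Delta=n-\ell(k,t)=n-2t+z .
\]
For $f\neq0$, let $\tilde m(f)$ be the number of $i$ with $f_i=f$, and let $\tilde m(0)=\lceil z\rceil$.

\begin{lem}\label{Lsmooth}
Let $\kappa=3$ if $\epsilon$ is linear, and $\kappa=5$ otherwise. Then $\Delta\geq0$, and
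\[
\max_jD_j(\tilde m)\leq9(\Delta+1),\qquad\sum_jD_j(\tilde m)\leq(\kappa k+16\sqrt k)(\Delta+1).
\]
\end{lem}
\begin{proof}
Let $\widehat f(x)=\E_{\aaa}(-1)^{f(\aaa)+\la x,\aaa\ra}$ and $W(x)=\sum_i\widehat{f_i}(x)^2$. Let $w(h)$ be the average over $\aaa$ of the distance between $\epsilon(\aaa)$ and $\epsilon(\aaa+h)$. Then
\[
w(h)=\tfrac12\Bigl(n-\sum_xW(x)(-1)^{\la x,h\ra}\Bigr).
\]
Put $\rho(0)=0$ and $\rho(h)=w(h)-t\geq0$ for $h\neq0$. Fourier inversion gives $\sum_h\rho(h)=M(\Delta-W(0))\leq M\Delta$, so $\Delta\geq0$. It also gives
\[
W(e_j)=z+\eta_j,\qquad\text{where}\quad\eta_j=-\frac1M\sum_h\rho(h)(-1)^{h_j},\quad|\eta_j|\leq\Delta .
\]

Fix $j$, and fix $t$ disjoint minimal recovery sets for the $j$-th symbol. Suppose that $\alpha$ of them are singletons, that $\beta$ are pairs $\{f,f'\}$ with $f+f'=e_j$, and that $\gamma$ are other pairs. The singletons are copies of $e_j$, and $\gamma=0$ if $\epsilon$ is linear. Put $R=n-\alpha-2\beta$ and $\sigma=\alpha-z$. Counting positions gives $2t\leq n+\alpha$ and $3t\leq n+2\alpha+\beta+\gamma$, that is,
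\begin{equation}\label{ER}
\sigma\geq-\Delta,\qquad R\leq3\Delta+3\sigma+2\gamma .
\end{equation}

Consider one of the $\gamma$ other pairs $\{f,f'\}$. By minimality, $a_j$ is a non-affine function of the two bits $f$ and $f'$. Such a function takes one of its values exactly once. So there are bits $c,u,u'$ such that $a_j=c$ if and only if $f=u$ and $f'=u'$. Then $|\widehat f(e_j)|=\Pr[f\neq u\mid a_j\neq c]$, and similarly for $f'$. These two probabilities add up to at least $1$, so $\widehat f(e_j)^2+\widehat{f'}(e_j)^2\geq1/2$. Hence $W(e_j)\geq\alpha+\gamma/2$, or
\begin{equation}\label{Egamma}
\sigma+\gamma/2\leq\eta_j .
\end{equation}
From (\ref{ER}) and (\ref{Egamma}) we get $R\leq3\Delta+4\eta_j-\sigma\leq8\Delta$.

If $h_j=1$, then each of the $\alpha$ singletons and $\beta$ pairs contributes exactly $1$ to $w(h)$. So $w(h)\leq\alpha+\beta+R\leq t+R$. As $j$ was arbitrary, $\rho(h)\leq8\Delta$ for all $h$. Parseval's identity now gives
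\[
\sum_j\eta_j^2\leq\frac2M\sum_h\rho(h)^2\leq16\Delta^2,\qquad\text{hence}\qquad\sum_j|\eta_j|\leq4\sqrt k\,\Delta .
\]

Finally, deleting the $\beta$ pairs does not change $D_j(\tilde m)$, and deleting the $R$ positions changes it by at most $R$. What remains is $\alpha$ copies of $e_j$ and $\lceil z\rceil$ copies of $0$. So $D_j(\tilde m)\leq R+|\sigma|+1$. In general, this is at most $3\Delta+4\eta_j+(|\sigma|-\sigma)+1$, and $|\sigma|-\sigma\leq2\Delta$. If $\gamma=0$, then it is at most $3\Delta+4\max\{\sigma,0\}+1$ by (\ref{ER}), and $\sigma\leq\eta_j$. In both cases $D_j(\tilde m)\leq\kappa\Delta+4|\eta_j|+1$, and the lemma follows.
\end{proof}

\begin{prop}\label{Plow}
Suppose that $\theta=\|t/M\|$ satisfies $\theta\geq2^{-o(k)}$. Then, with $\kappa$ as in Lemma~\ref{Lsmooth},
\[
\Delta\geq(1-o(1))\,\theta(1-\theta)\,\frac{2^k}{\kappa k}\ln\frac k\theta .
\]
\end{prop}
\begin{proof}
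Put $b=2^{-k}(\Delta+1)$. The claimed bound is exponentially large, so it suffices to prove it for $\Delta+1$. We may assume that $b\leq(\theta/k)\ln(k/\theta)$, and then $b=o(\theta)$. The number $2^{-k}\sum_f\tilde m(f)=2^{-k}(2t+\Delta+\lceil z\rceil-z)$ lies between $z$ and $z+b$. So Lemma~\ref{Linteger} applies to $\tilde m$ with $v=(1+o(1))\theta(1-\theta)$. Together with Lemma~\ref{Lsmooth}, it yields
\[
(\kappa k+16\sqrt k)\,b\geq v\ln\frac v{81kb^2}\geq v\ln\frac{vk}{81\theta^2\ln^2(k/\theta)}=(1-o(1))\,v\ln\frac k\theta .\qedhere
\]
\end{proof}

\section{A construction from tribes}\label{Sup}
To come close to Proposition~\ref{Plow}, we need a set of columns with small influences in which the unpaired columns can be grouped into recovery sets of size three. We first construct the individual tribes.

Let $\F_4=\{0,1,\omega,\omega^2\}$, and identify $\F_2^{2d}$ with $\F_4^d$ by using the basis $1,\omega$ in each coordinate. A \emph{binary unit vector} has one entry $1$ or $\omega$, and all other entries $0$. We say that a set \emph{splits for $e$} if it can be partitioned into triples with sum $e$.

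\begin{lem}\label{Ltribe}
Let $d\geq3$, $r=\lceil\sqrt{2d}\,\rceil$ and $K=3\cdot4^r$. For every integer $s$ with $0\leq s\leq4^d/K^2$, there are sets $S^+,S^-\subseteq\F_4^d$ of size $sK$, both invariant under multiplication by $\omega$, such that for every binary unit vector $e$:
\begin{enumerate}
\item[(i)] $S^+$ splits for $e$;
\item[(ii)] $S^-+e$ is disjoint from $S^-$ and splits for $e$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $S^-$ be a union of $sK/3$ triples $\{x,\omega x,\omega^2x\}$, where $x\neq0$ has coordinate sum $0$. There are enough of them, since $sK\leq4^{d-1}-1$. Property (ii) follows from $1+\omega+\omega^2=0$.

For $S^+$ we use the familiar decoding of a quadratic polynomial along a line; see, e.g., \cite{Yek12}. As $r\leq d\leq r(r+1)/2$, there is a map $Q:\F_4^r\to\F_4^d$ whose coordinates are distinct monomials of degree $2$, including all squares. This map is injective. Its image spans $\F_4^d$, because the monomials are linearly independent functions. After composing $Q$ with an invertible linear map, we may assume that its image $S_0$ contains the standard basis. Since $Q(\omega y)=\omega^2Q(y)$, the set $S_0$ is invariant under $\omega$. So every binary unit vector has the form $e=Q(u)$. Expanding $Q$ shows that
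\[
\sum_{i=0}^2Q(\omega^iy+u)=Q(u)\qquad(y\in\F_4^r).
\]

Choose $c_1,\ldots,c_s$ one by one, with $c_l$ outside $S_0+S_0$ and outside the sets $\omega^ic_{l'}+S_0+S_0$ for $l'<l$. Each time, fewer than $3s\cdot16^r<4^d$ vectors are excluded. The $3s$ sets $S_0+\omega^ic_l$ are then pairwise disjoint; let $S^+$ be their union. The triples $\{Q(\omega^iy+u)+\omega^ic_l: i=0,1,2\}$, for $y\in\F_4^r$ and $l\in[s]$, partition $S^+$ and have sum $e$.
\end{proof}

Write $\F_2^k=(\F_4^d)^b\times\F_2^{k-2db}$, where $k-2db\geq2$. For each of the $b$ blocks, take sets $S_i^\pm$ from Lemma~\ref{Ltribe} of density $p_i$. Writing $x_i$ for the $i$-th block of $x$, define
\[
X^+=\{x: x_i\in S_i^+\text{ for some }i\},\qquad X^-=\{x: x_i\notin S_i^-\text{ for all }i\}.
\]
With $P=\prod_i(1-p_i)$, we have $|X^+|=(1-P)2^k$ and $|X^-|=P2^k$.

\begin{lem}\label{Lcode}
Let $E=2^kP\max_ip_i/(1-p_i)$, and let $X$ be $X^+$ or $X^-$. If $|X|\geq2t+E/3$, then the matrix with column set $X$ is $t$-PIR.
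\end{lem}
\begin{proof}
If $e_j$ lies outside the $b$ blocks, then $X+e_j=X$, which gives $|X|/2$ pairs. Now let $e_j$ be the binary unit vector $e$ in block $i$. Let $Y$ be the set of all choices $y$ for the coordinates outside block $i$ such that $y_l\notin S_l^\pm$ for all $l\neq i$, where the sign is that of $X$.

There are permutations $\pi_0,\pi_1,\pi_2$ of $Y$ with $\pi_0(y)+\pi_1(y)+\pi_2(y)=0$ for all $y$. Namely, multiply the blocks by $1,\omega,\omega^2$, and multiply the last factor, viewed as a field, by $1,\zeta,1+\zeta$ for some $\zeta\neq0,1$.

Put $Z=S_i^+$ if $X=X^+$, and $Z=S_i^-+e$ if $X=X^-$. Then $Z\times Y\subseteq X$. The rest of $X$ is invariant under adding $e_j$, so it falls into pairs with sum $e_j$. The set $Z$ splits for $e$. For each of its triples $\{z_0,z_1,z_2\}$ and each $y\in Y$, form the triple $\{(z_l,\pi_l(y)): l=0,1,2\}$. These triples have sum $e_j$ and partition $Z\times Y$. As $|Z\times Y|=2^kPp_i/(1-p_i)\leq E$, we have found at least $|X|/2-E/6$ disjoint recovery sets.
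\end{proof}

\begin{prop}\label{Pup}
Suppose that $\theta=\|t/M\|$ satisfies $\theta\geq2^{-o(k)}$. Then
\[
N(k,t)\leq\ell(k,t)+(1+o(1))\,(1-\theta)\log_2\Bigl(\frac1{1-\theta}\Bigr)\frac{2^k}{3k}\ln\frac k\theta .
\]
\end{prop}
\begin{proof}
By adding copies of $\Sigma_k$, we reduce to $t=\theta M$ and $t=(1-\theta)M$. We use $X=X^+$ in the first case and $X=X^-$ in the second. Put
\[
L=\log_2\frac k\theta,\qquad E_0=\frac{2^kL}k\,(1-\theta)\ln\frac1{1-\theta}.
\]
Then $L\to\infty$, $L=o(k)$ and $E_0=o(\theta2^k)$. Since $2t<\ell(k,t)+1$, we have to find a code of length $2t+(1+o(1))E_0/3$.

Take $d=\lceil L/2+L^{2/3}\rceil$ and $b=\lfloor(k-2)/(2d)\rfloor$, so that $b=(1+o(1))k/L\to\infty$. In Lemma~\ref{Ltribe} we have $K=2^{O(\sqrt L)}$. The available densities are the multiples of $p_0=K/4^d$ up to $1/K$, and $p_0=o(2^{-L})=o(\theta/k)$.

Fix $\xi>0$. Start with $p_1=\cdots=p_b=0$, and raise these numbers by $p_0$, one at a time in cyclic order. Each step lowers $P$ by at most $p_0$. So at some stage the formula for $|X|$ gives
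\[
0\leq|X|-2t-(1+\xi)E_0/3\leq2^kp_0=o(E_0).
\]
At that stage $1-P=(1+o(1))\theta$. The $p_i$ differ from each other by at most $p_0=o(\theta/b)$, hence
\[
p_i=(1+o(1))\frac1b\ln\frac1{1-\theta}=O(L2^{-L}).
\]
For large $k$ this is less than $1/K$, so the sets $S_i^\pm$ exist. Moreover, $E=(1+o(1))E_0$. By Lemma~\ref{Lcode}, the set $X$ is $t$-PIR for large $k$. As $\xi$ was arbitrary, the claim follows.
\end{proof}

\section{The gap between UDD codes and UEP codes}\label{Sgap}
The gaps in Propositions~\ref{Plow} and~\ref{Pup} have size $2^{k-o(k)}$, while $g(k,t)-\ell(k,t)<k$. So we have proved the following.

\begin{teor}\label{Tgap}
Let $k\to\infty$, and suppose that $\theta=\|t/2^{k-1}\|$ satisfies $\theta\geq2^{-o(k)}$. Put $U=\frac{2^k}{3k}\ln\frac k\theta$. Then
\[
(1-o(1))\,\theta(1-\theta)\leq\frac{N(k,t)-g(k,t)}U\leq(1+o(1))\,(1-\theta)\log_2\frac1{1-\theta}.
\]
For encoders that need not be linear,
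\[
N^*(k,t)-g(k,t)\geq\bigl(\tfrac35-o(1)\bigr)\,\theta(1-\theta)\,U .
\]
\end{teor}

The two bounds for linear codes differ by the factor $-\log_2(1-\theta)/\theta$, which is at most $2$. Neither bound depends on the integer part of $t/2^{k-1}$, so the gap does not go away when $t$ grows. We can now answer the question from the introduction.

\begin{cor}\label{Cmax}
Let $H_k=2^k(\ln k)/k$. Then
\begin{align*}
\bigl(\tfrac1{12}-o(1)\bigr)H_k&\leq\max_t\bigl(N(k,t)-g(k,t)\bigr)\leq\bigl(\tfrac16+o(1)\bigr)H_k,\\
\bigl(\tfrac1{12}-o(1)\bigr)H_k&\leq\max_T\bigl(N(T)-\mu(T)\bigr)\leq\bigl(\tfrac13+o(1)\bigr)H_k,
\end{align*}
where $T$ runs through all demand vectors with $k$ entries. Both lower bounds are realized by every constant demand $t\geq k2^{k-1}$ with $t\equiv2^{k-2}\pmod{2^{k-1}}$.
\end{cor}
\begin{proof}
For the lower bounds, take $\theta=1/2$ in Theorem~\ref{Tgap} and use Proposition~\ref{Psimplex}(i).

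Let $\Gamma_k=\max_t(N(k,t)-\ell(k,t))$. On $(0,1/2]$, the function $(1-\theta)\log_2\frac1{1-\theta}$ is at most $1/2$, and its product with $\ln(1/\theta)$ is bounded. So Proposition~\ref{Pup} gives $N(k,t)-\ell(k,t)\leq(\frac16+o(1))H_k$ if $\theta\geq1/k$. If $\theta<1/k$, then we increase $t$ until $\theta\geq1/k$, which changes $\ell(k,t)$ by $O(2^k/k)$. Hence $\Gamma_k\leq(\frac16+o(1))H_k$.

For general $T$, put $t_{k+1}=0$, and juxtapose $(t_j-t_{j+1})$-PIR codes for the first $j$ symbols, for $j=1,\ldots,k$. Since $\sum_j\ell(j,t_j-t_{j+1})=\ell(T)\leq\mu(T)$, this gives $N(T)-\mu(T)\leq\sum_{j\leq k}\Gamma_j\leq(\frac13+o(1))H_k$.
\end{proof}

\section{Residual codes}\label{Sres}
Griesmer codes are often studied through their residual codes, but in Section~\ref{Ssix} we used shortening instead. The first open problem in \cite{HPR24} asks whether a linear $T$-PIR code of length $n$ always yields a $(\lceil t_2/q\rceil,\ldots,\lceil t_k/q\rceil)$-PIR code of length $n-t_1$. For binary linear codes, the answer is no.

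\begin{prop}
The inequality $N(\lceil t_2/2\rceil,\ldots,\lceil t_k/2\rceil)\leq N(T)-t_1$ fails for some $T$ with $k\leq7$.
\end{prop}
\begin{proof}
We construct a linear $(36,36,36,25,25,25,25)$-PIR code of length $71$. Three applications of the inequality would then give $N(4,4,4,4)\leq71-36-18-9=8$, contrary to Theorem~\ref{Tsix}.

In $\F_2^3\times\F_2^4$, take the $7$ columns $(y,0)$ with $y\neq0$ and the $64$ columns $(y,x)$ with $x$ of odd weight. Each of the first three symbols has $4+32$ disjoint recovery sets. Now let $e$ be a unit vector of $\F_2^4$. The singleton $\{(0,e)\}$ and the pairs $\{(y,e),(y,0)\}$ give $8$ recovery sets for $(0,e)$. The other $56$ columns are $(y,v+e)$, where $v\neq0$ has even weight. Identify both $\F_2^3$ and the even-weight space with $\F_8$. It suffices to find $17$ disjoint \emph{lines}, that is, triples with sum zero, in $\F_8\times\F_8^*$.

This set is the disjoint union of the eight Fano planes $\Pi_c=\{(cv,v):v\neq0\}$, for $c\in\F_8$. Any three of them are partitioned by seven \emph{transversal} lines: in $\Pi_{c_1},\Pi_{c_2},\Pi_{c_3}$, take the points with second coordinates $(c_2+c_3)v$, $(c_1+c_3)v$ and $(c_1+c_2)v$. The transversals define linear bijections between the three planes. So three of the planes give $7$ lines.

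In a fourth plane, choose two disjoint non-collinear triples of points, and assign two of the remaining four planes to each triple. Take the three transversals through the points of the triple. They meet each of the two assigned planes in a non-collinear triple, which misses a line of that plane. This gives $3+2$ lines for each of the two triples, and $17$ lines in total.
\end{proof}

\section{Open problems}
1. Our bounds do not determine the constant in Theorem~\ref{Tgap}. For $\theta=1/2$, the factor $2$ is the ratio between the influences of the tribes function and the lower bound on the largest influence that follows from Theorem~\ref{TFS}. Is $N(k,t)-g(k,t)$ asymptotic to $2^k(\ln k)/(6k)$ in this case?

2. Proposition~\ref{Psimplex}(ii) and Theorem~\ref{Tsix} treat two extreme shapes of the demand vector. For which $T$ in between is $N(T)=g(T)$?

3. Theorem~\ref{Tsix} concerns linear codes. Is there a binary nonlinear $t$-PIR code of length at most $g(k,t)$ with $t$ outside the six residue classes? See \cite{HL22} for related questions on nonlinear PIR codes.

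\section{Conclusions}
For binary linear codes with large demands, the ILP bound equals the Griesmer bound. It is the true length of UEP codes, and also of UDD codes with widely spaced demands. For equal demands, we showed that linear PIR codes attain the Griesmer bound in at most six residue classes modulo $2^{k-1}$, and we listed these classes for every $k$. Away from the multiples of $2^{k-1}$, we determined the excess length of linear codes up to a factor $2+o(1)$ by relating it to the influences of Boolean functions, and we showed that nonlinear encoders cannot change its order. In the worst case, providing disjoint recovery sets costs $\Theta(2^k(\log k)/k)$ more symbols than providing the corresponding error protection.

\end{document}
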